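# Consensus formation and global convergence of genetic algorithms with self-adaptive mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic Algorithms (GA) for continuous optimization often scale the mutation of an offspring by the distance between its parents. No cooling schedule is then needed, but every collapsed population is an equilibrium. We ask at which points collapse can actually occur in the mean-field model of Borghi and Pareschi, with crossover strength $\lambda$, mutation strength $\sigma$ and selection weight $e^{-\alpha\mathcal E}$. For $\sigma^2<\lambda$ it can occur near any point, and for $\sigma^2>\lambda$ it never occurs. For $\sigma^2=\lambda$ the answer is nonlocal: it is decided by the signs of the half-Laplacians of $e^{-\alpha\mathcal E}$ along the coordinate directions. We determine the rate and the profile of this critical collapse. For $\lambda<\sigma^2<2\lambda$ we prove that the mean squared distance from the global minimizer of a smooth non-convex objective is eventually of exact order $1/\alpha$. This holds for every $\alpha>0$ and every initial law with independent, non-constant coordinates, with constants that do not depend on that law. In dimension at least two, this range of $\sigma$ cannot be enlarged.

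## 1 Introduction

A population-based optimization method must spread out to find the right valley of the objective, and contract to locate its bottom. In real-coded genetic algorithms this balance is often left to the population itself, by making the mutation proportional to the distance between the parents. Such *self-adaptive* rules require no knowledge of the length scales of the problem. Their weakness is premature convergence, since the noise may die out at a point unrelated to the solution [17].

Kinetic and mean-field equations provide a setting in which this can be studied rigorously. Borghi and Pareschi [6] derived a kinetic model of GA with additive Gaussian mutation and showed that its mean approaches the global minimizer within a finite time horizon. Propagation of chaos was later proved in [5]. For the related Consensus-Based Optimization (CBO) method [16, 7, 9], global convergence over a finite horizon was established in [11], and the support condition on the initial law was removed in [12]. In these convergence results the inverse temperature $\alpha$ is chosen after the initial law. Infinite horizons have been treated for variants whose noise level is prescribed from outside [14, 4, 10]. In particular, [10] describes the long-time behavior of the Fokker–Planck limit of GA with additive mutation.

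A second Fokker–Planck model, with mutation proportional to the difference of the parents, is written down in [6, Remark 3.2]. The corresponding algorithm gave the more stable results in [6, Section 5.2]. To our knowledge the model has not been analyzed. Its diffusion coefficient is the sum of that of anisotropic CBO [9] and a weighted variance, as in consensus-based sampling [8]. Every Dirac measure is a steady state, and so we ask: *at which points can this algorithm stop?*

In this work we show that the answer changes at $\sigma^2=\lambda$, see Table 1. At this value, crossover and mutation preserve the variance on a flat landscape. Such variance balances are a known design principle in evolutionary computation [3, 18], and we do not claim that computation as new. What is new is the effect of selection on a non-convex landscape. On the critical line, even an arbitrarily narrow population feels the objective along entire coordinate lines, through the operators $(-\partial_{x_\ell}^2)^{1/2}$. Above that line, and up to $\sigma^2=2\lambda$, the population finds the global minimizer and stays near it. The final accuracy has the optimal order in $\alpha$ and is independent of the initialization, although no external noise is supplied. The tuned values $\lambda=\sigma=1$ used in [6] lie on the critical line.

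Section 2 presents the model and its steady states. Section 3 determines where consensus can form, and Section 4 proves global convergence. Section 5 discusses what remains open.

**Table 1.** Regimes of the mean-field GA with self-adaptive mutation.

| Mutation strength | Where consensus can form | Large-time error |
|---|---|---|
| $\sigma^2<\lambda$ | Near every point | Can be arbitrarily large |
| $\sigma^2=\lambda$ | Where all $(-\partial_{x_\ell}^2)^{1/2}e^{-\alpha\mathcal E}$ are positive, and only where they are non-negative | Consensus points nearly minimize $\mathcal E$ along each coordinate line |
| $\lambda<\sigma^2<2\lambda$ | Nowhere | Mean squared error of order $1/\alpha$, for product initial laws |
| $\sigma^2\ge2\lambda$ | Nowhere | The variance never decreases |

## 2 A mean-field description of self-adaptive mutation

We wish to minimize a function $\mathcal E:\mathbb R^d\to\mathbb R$, under the following standing assumption.

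**Assumption 2.1.** The objective is of class $C^3$ with bounded third derivatives. There are $x^\star\in\mathbb R^d$ and $c_0,L>0$ such that
$$\|\nabla^2\mathcal E(x)\|\le L,\qquad \mathcal E(x)-\mathcal E(x^\star)\ge c_0|x-x^\star|^2\qquad\text{for all }x .$$

The number of local minima is not restricted. For instance, the Rastrigin function is admissible.

### 2.1 Binary interactions and the Fokker–Planck equation

Given the population law $f_t$, Boltzmann selection produces the law
$$d\eta_t=\frac{g\,df_t}{Z_t},\qquad g=e^{-\alpha(\mathcal E-\mathcal E(x^\star))},\qquad Z_t=\int g\,df_t .$$
We write $m$ and $v_\ell$ for the mean and the coordinate variances of $\eta_t$. We write $\mu$ and $V_\ell=w_\ell^2$ for those of $f_t$. Time arguments are omitted when no confusion can arise.

At rate $1/\varepsilon$, an individual $x$ meets a partner $x_*\sim\eta_t$ and is replaced by
$$x'=x+\varepsilon\lambda(x_*-x)+\sqrt\varepsilon\,\sigma\,(x_*-x)\odot\xi,\qquad \xi\sim\mathcal N(0,I_d),$$
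where $\lambda,\sigma>0$ and $\odot$ is the componentwise product. The formal limit $\varepsilon\to0$ obtained in [6] is
$$\partial_tf_t+\lambda\nabla\cdot\big((m-x)f_t\big)=\frac{\sigma^2}2\sum_{\ell=1}^d\partial^2_{x_\ell}\big(q_\ell(x_\ell)f_t\big),\tag{2.1}$$
$$q_\ell(y):=\int(x_{*,\ell}-y)^2\,d\eta_t(x_*)=(y-m_\ell)^2+v_\ell .$$
All our results concern (2.1). We call a law in $\mathcal P_2(\mathbb R^d)$ *non-degenerate* if $V_\ell>0$ for every $\ell$.

Theorems are stated for general $\lambda$. In computations we translate and rescale time so that $x^\star=0$, $\mathcal E(0)=0$ and $\lambda=1$. Then $\sigma^2$ stands for $\sigma^2/\lambda$. Note that $0<g\le1$, and that $g$ and its derivatives up to order three have Gaussian decay.

### 2.2 Probabilistic description

By a solution of (2.1) we mean the law of a process with $X_0\sim f_0\in\mathcal P_2(\mathbb R^d)$ and
$$dX_\ell=(m_\ell-X_\ell)\,dt+\sigma(X_\ell-m_\ell)\,dB_\ell+\sigma\sqrt{v_\ell}\,dB'_\ell .\tag{2.2}$$
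Here $B,B'$ are independent Brownian motions, and $m,v$ are continuous in time and computed from the law of $X_t$ as above.

Once $m$ and $v$ are given, (2.2) is linear and its coordinates decouple. Dropping the index $\ell$, we have
$$X_t=G_{s,t}X_s+H_{s,t}+\zeta_{s,t},\qquad G_{s,t}=e^{-(1+\sigma^2/2)(t-s)+\sigma(B_t-B_s)} .\tag{2.3}$$
The term $H_{s,t}$ depends only on the increments of $B$ on $[s,t]$, and $\zeta_{s,t}=\sigma G_{s,t}\int_s^tG_{s,r}^{-1}\sqrt{v_r}\,dB'_r$. Given $X_s$ and $B$, the variable $\zeta_{s,t}$ is centered Gaussian with variance $S_{s,t}$, where
$$S_{s,t}=\sigma^2\int_s^tG_{r,t}^2\,v_r\,dr,\qquad \mathbb E\,G_{s,t}^p=e^{-p\,(1-(p-1)\sigma^2/2)(t-s)} .\tag{2.4}$$

Itô's formula gives
$$\dot\mu=m-\mu,\qquad \dot V_\ell=-(2-\sigma^2)V_\ell+\sigma^2I_\ell,\qquad I_\ell:=\int(x_\ell-\mu_\ell)^2d\eta_t=(m_\ell-\mu_\ell)^2+v_\ell .\tag{2.5}$$
For the second moments $M=\int|x|^2df_t$ and $J=\int|x|^2d\eta_t$ it gives
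$$\dot M=-(2-\sigma^2)M-2(\sigma^2-1)\,m\cdot\mu+\sigma^2J .\tag{2.6}$$
Jensen's inequality, applied to $1/Z_t=\int e^{\alpha\mathcal E}d\eta_t$ and to $Z_t$, yields
$$c_0J\le\int\mathcal E\,d\eta_t\le-\frac1\alpha\log Z_t\le\int\mathcal E\,df_t\le\frac L2M .\tag{2.7}$$

**Proposition 2.1.** *Every $f_0\in\mathcal P_2(\mathbb R^d)$ generates a unique global solution. If $f_0$ is a product measure, so is $f_t$. If $f_0$ is non-degenerate, then $V_\ell$ and $v_\ell$ are positive at all times.*

*Proof.* Consider continuous curves $(m,v)$ on $[0,T]$, $T\le1$, with $v\ge0$, that stay within distance one of the values computed from $f_0$. Insert such a curve in (2.2), and let $P_{s,t}$ and $\mathcal L_s$ be the transition operator and the generator. By (2.3), $P_{s,t}$ is uniformly bounded on $C_b^2$. For two curves, with resulting laws $f,\hat f$, Duhamel's formula gives
$$\Big|\int\phi\,d(f_t-\hat f_t)\Big|=\Big|\int_0^t\!\!\int(\mathcal L_s-\hat{\mathcal L}_s)P_{s,t}\phi\,d\hat f_s\,ds\Big|\le CT\,\|(m,v)-(\hat m,\hat v)\|_\infty$$
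for $\phi=g,\ x_\ell g,\ x_\ell^2g$. Also $|\int\phi\,d(f_t-f_0)|\le CT$. Hence recomputing $(m,v)$ from $f_t$ is a contraction of our set of curves for small $T$.

By (2.7), this $T$ depends on $f_0$ only through an upper bound on $M_0$. By (2.6) and (2.7), $M$ grows at most exponentially, so the solution is global. Independence of the coordinates is preserved by (2.3). Finally $\dot V_\ell\ge-2V_\ell$, and $\eta_t$ is equivalent to $f_t$. ∎

### 2.3 Steady states and relation to the half-Laplacian

**Proposition 2.2.** *Let $\nu=\lambda/\sigma^2>1/2$. The non-degenerate steady states of (2.1) are the products of Student laws*
$$f(x)\propto\prod_{\ell=1}^d\big((x_\ell-m_\ell)^2+v_\ell\big)^{-1-\nu}$$
*whose selected law has mean $m$ and variances $v_\ell>0$. If $d=1$, this condition says that $(m,\sqrt v)$ is a critical point of*
$$u_\nu(m,y)=\frac1\pi\int g(x)\Big(\frac y{(x-m)^2+y^2}\Big)^\nu dx .$$

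*Proof.* For constant $m,v$ the displayed density has zero flux in (2.1). It is the only invariant law in $\mathcal P_2$, because $\mathbb EG_{0,t}\to0$ in (2.3). For $d=1$ and $y=\sqrt v$, the derivatives $\partial_mu_\nu$ and $\partial_yu_\nu$ are positive multiples of $\int(x-m)g\,df$ and $\int((x-m)^2-v)g\,df$. ∎

In the critical case $\nu=1$ the relevant densities are
$$p_{\mu,w}(x)=\frac2\pi\,\frac{w^3}{((x-\mu)^2+w^2)^2},\qquad p:=p_{0,1},$$
with mean $\mu$ and variance $w^2$. The function $u_1$ is the harmonic extension of $g$ to the half-plane.

This suggests a heuristic picture, which the proofs do not use. If $f_t$ were exactly $p_{\mu,w}$, then (2.5) would read $(\dot\mu,\dot w)=w^2\nabla u_1(\mu,w)/Z$. The width could vanish only where $u_1$ does not increase into the half-plane. The outer normal derivative of $u_1$ is the half-Laplacian of $g$, so in any dimension we introduce
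$$\Lambda_\ell g(x):=(-\partial_{x_\ell}^2)^{1/2}g(x)=\frac1\pi\int_0^\infty\frac{2g(x)-g(x+y\mathbf e_\ell)-g(x-y\mathbf e_\ell)}{y^2}\,dy,\tag{2.8}$$
where $\mathbf e_\ell$ is the $\ell$-th basis vector.

## 3 Consensus analysis

A solution *reaches consensus at $\bar x$* if $f_t\to\delta_{\bar x}$ weakly. We call $\bar x$ a *trap* if, for every $\epsilon>0$, all non-degenerate solutions starting close enough to $\delta_{\bar x}$ in the Wasserstein distance $W_2$ reach consensus at a point within $\epsilon$ of $\bar x$.

**Theorem 3.1.** *Let $\alpha>0$ and $d\ge1$ be arbitrary.*

*(i) If $\sigma^2<\lambda$, every point of $\mathbb R^d$ is a trap.*

*(ii) Let $\sigma^2=\lambda$. If $\Lambda_\ell g(\bar x)>0$ for all $\ell$, then $\bar x$ is a trap. Conversely, if a non-degenerate solution reaches consensus at $\bar x$, then for all $\ell$*
$$\lim_{t\to\infty}\frac1{t\,w_\ell(t)}=\lambda\,\frac{\Lambda_\ell g(\bar x)}{g(\bar x)},\qquad\text{and in particular}\quad\Lambda_\ell g(\bar x)\ge0 .$$
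*Moreover, the law of $\big((X_\ell-\mu_\ell)/w_\ell\big)_{\ell\le d}$ converges weakly to $p^{\otimes d}$.*

*(iii) If $\sigma^2>\lambda$, no non-degenerate solution reaches consensus.*

The sign condition in (ii) has a direct meaning for optimization.

**Corollary 3.1.** *Let $\sigma^2=\lambda$. A point that minimizes $\mathcal E$ on each coordinate line through it is a trap for every $\alpha$. Conversely, let a non-degenerate solution reach consensus at $\bar x$, and let $y_\ell$ be a global minimizer of $y\mapsto\mathcal E(\bar x+y\mathbf e_\ell)$. Then*
$$\mathcal E(\bar x)-\mathcal E(\bar x+y_\ell\mathbf e_\ell)\le\frac1\alpha\log\Big(8\big(1+\sqrt{\alpha L}\,|y_\ell|\big)^2\Big).\tag{3.1}$$
*If $\mathcal E(x)=\sum_\ell\mathcal E_\ell(x_\ell)$, then $\max_\ell|\bar x_\ell-x_\ell^\star|\le C(c_0,L)\,\alpha^{-1/2}$.*

Let us outline the argument. The Gaussian term in (2.3) gives a renewal inequality for $v_\ell$. This proves (iii), and it shows that a critical collapse is slower than any exponential. The initial law is forgotten exponentially fast, so the population has time to take the shape $p$. That density has no fourth moment. As a result, the leading term of $\dot V_\ell$ has order $w_\ell^3$ and comes from individuals at distance of order one from the mean. The main task is to approximate $f_t$ with an error smaller than this term.

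**Remark 3.1.**

- For $\mathcal E(x)=|x|^2$, the sign of $\Lambda_\ell g(x)$ is that of $F'(\sqrt\alpha\,x_\ell)$, where $F(y)=e^{-y^2}\int_0^ye^{s^2}ds$ is Dawson's function. The closure of the set of critical consensus points is therefore the cube $\max_\ell|x_\ell|\le y_0/\sqrt\alpha$, where $y_0=0.924\ldots$ maximizes $F$.
- The profile $p$ is known from the one-dimensional inelastic Maxwell model [2, 15]. It also appears in the infinitesimal model without variability [13]. As in [15, 13], we compare laws with equal mean and variance in a metric of order between two and three. We use Zolotarev's metric [19].

### 3.1 A lower bound on the selected variance

**Lemma 3.1.** *Suppose that a non-degenerate solution reaches consensus, and let $\kappa<2(\sigma^2-1)$. Then $\inf_{t\ge0}e^{-\kappa t}v_\ell(t)>0$ for every $\ell$.*

*Proof.* Let $\bar x$ be the consensus point. Since $g,x_\ell g,x_\ell^2g$ are bounded and continuous, $Z_t\to g(\bar x)$, $m\to\bar x$ and $v_\ell\to0$. The condition on $\kappa$ allows us to fix $T,\epsilon>0$ with
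$$(1-2\epsilon)\,\sigma^2\int_0^Te^{-(2-\sigma^2+\kappa)r}dr>1 .\tag{3.2}$$

Write $X_t=X'+\zeta\mathbf e_\ell$, where $\zeta=\zeta_{t-T,t}$ is the Gaussian term of coordinate $\ell$. Given $X'$, the law of $\zeta$ is symmetric. By (2.4) and Minkowski's inequality,
$$\mathbb E\zeta^2=\sigma^2\int_{t-T}^te^{-(2-\sigma^2)(t-r)}v_\ell(r)\,dr\to0,\qquad\mathbb E\zeta^4\le C_T(\mathbb E\zeta^2)^2 .$$
For fixed $\rho>0$, the event $\Omega=\{|X'-\bar x|\le\rho,\ |\zeta|\le\rho\}$ has probability tending to one. If $\rho$ is small and $t$ is large, then $g(X_t)/Z_t\ge1-\epsilon$ on $\Omega$. Symmetry and the Cauchy–Schwarz inequality now give, for all $t$ beyond some $t_0\ge T$,
$$v_\ell(t)\ge(1-\epsilon)\,\mathbb E\big[(X'_\ell-m_\ell+\zeta)^2\mathbf 1_\Omega\big]\ge(1-\epsilon)\,\mathbb E[\zeta^2\mathbf 1_\Omega]\ge(1-2\epsilon)\,\mathbb E\zeta^2 .$$
By (3.2), $e^{-\kappa t}v_\ell(t)>\min_{r\in[t-T,t]}e^{-\kappa r}v_\ell(r)$ for $t\ge t_0$. So this positive continuous function never falls below its minimum over $[0,t_0]$. ∎

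### 3.2 Approximation by Student laws

Keep the coefficients $m,v$ of a given non-degenerate solution. Let $\tilde X$ solve the linear equation (2.2), with the same Brownian motions, from $\tilde X_\ell(0)=\mu_\ell(0)+w_\ell(0)\xi_\ell$. The $\xi_\ell$ are independent, with mean zero and variance one.

The law $\tilde f_t=\bigotimes_\ell\tilde f_t^\ell$ of $\tilde X_t$ is a product. By (2.5) it has the same means and variances as $f_t$. By (2.3),
$$\mathbb E|X_t-\tilde X_t|\le a(t):=2e^{-t}\sum_\ell w_\ell(0).\tag{3.3}$$
In this subsection $\sigma^2=1$ and $\xi_\ell\sim p$. We write $[\,\cdot\,]_{1/2}$ for the Hölder seminorm of exponent $1/2$.

**Lemma 3.2.** *There is an absolute constant $C$ such that, for $\phi\in C_b^3(\mathbb R)$,*
$$\Big|\int\phi\,d\tilde f_t^\ell-\int\phi\,p_{\mu_\ell(t),w_\ell(t)}\,dx\Big|\le C\,[\phi'']_{1/2}\,\beta_\ell(t),$$
*where*
$$\beta_\ell(t):=\int_0^te^{-\frac58(t-r)}\,w_\ell^{3/2}\big(|\dot\mu_\ell|+|\dot w_\ell|\big)\,dr .$$

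*Proof.* We drop $\ell$ and set $p_r=p_{\mu(r),w(r)}$. The adjoint generator is $\mathcal L_r^*f=\frac12(qf'+2q'f)'$. This expression is linear in $q$, and it vanishes on $p_r$ when $q$ is replaced by $(x-\mu)^2+w^2$. By (2.5),
$$q(x)=(x-\mu)^2+w^2-2\dot\mu\,(x-\mu)+2w\dot w .$$
With $y=(x-\mu)/w$, it follows that
$$\partial_rp_r-\mathcal L_r^*p_r=\frac{\dot\mu\,\varrho_1(y)+\dot w\,\varrho_2(y)}{w^2},\qquad\varrho_1=(yp)'',\quad\varrho_2=-(yp+p')' .\tag{3.4}$$
Both $\varrho_i$ are $O(|y|^{-4})$, so $\int|y|^{5/2}|\varrho_i|<\infty$. Both are orthogonal to $1,y,y^2$, by integration by parts and the identities $\int yp=0$, $\int y^2p=1$.

Let $u(r,\cdot)=P_{r,t}\phi$. It solves $\partial_ru+\mathcal L_ru=0$ and has bounded space derivatives. By (2.3) and (2.4),
$$[\partial_x^2u(r,\cdot)]_{1/2}\le\mathbb EG_{r,t}^{5/2}\,[\phi'']_{1/2}=e^{-\frac58(t-r)}[\phi'']_{1/2}.$$
We differentiate $\int u\,p_r\,dx$ in $r$. Boundary terms vanish because $qp_r=O(x^{-2})$, and we obtain
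$$\int\phi\,p_t\,dx-\int\phi\,d\tilde f_t=\int_0^t\!\!\int u\,(\partial_rp_r-\mathcal L_r^*p_r)\,dx\,dr .$$
By orthogonality we may subtract from $u$ its second-order Taylor polynomial at $\mu(r)$. The remainder is at most $[\partial_x^2u]_{1/2}|wy|^{5/2}$, and (3.4) gives the claim. ∎

Fix $\bar x$ and recall that $W_2(f_t,\delta_{\bar x})^2=|\mu-\bar x|^2+\sum_\ell V_\ell$. In the rest of this section, constants may depend on $\bar x,\mathcal E,\alpha,\sigma,d$, but not on the solution. By (2.7), $Z_t\ge1/C$ whenever $W_2(f_t,\delta_{\bar x})\le1$. Set
$$h_\ell=\Lambda_\ell g(\bar x)/g(\bar x),\qquad b_\ell=a+\beta_\ell .$$

**Proposition 3.1.** *There are a constant $C$ and a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that the following holds for all small $\rho$. Whenever $W_2(f_t,\delta_{\bar x})\le\rho$,*
$$|\dot\mu_\ell|\le C(w_\ell^2+b_\ell),\qquad|\dot V_\ell+2h_\ell w_\ell^3|\le\omega(\rho)w_\ell^3+Cb_\ell,\qquad\dot b_\ell\le-\tfrac12b_\ell+Cw_\ell^{7/2}.\tag{3.5}$$

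*Proof.* By (2.5),
$$Z\dot\mu_\ell=\int(x_\ell-\mu_\ell)\,g\,df_t,\qquad Z\dot V_\ell=\int\big((x_\ell-\mu_\ell)^2-w_\ell^2\big)\,g\,df_t .$$
The integrands are uniformly Lipschitz, so replacing $f_t$ by $\tilde f_t$ costs at most $Ca$. Let $g_\ell(x_\ell)$ be the integral of $g$ against $\bigotimes_{j\ne\ell}\tilde f_t^j$. The remaining one-dimensional integrands are uniformly bounded in $C_b^3$. By Lemma 3.2, replacing $\tilde f_t^\ell$ by $p_{\mu_\ell,w_\ell}$ costs at most $C\beta_\ell$.

We now drop $\ell$ from $\mu$ and $w$. The first integral has become $\int(x-\mu)(g_\ell(x)-g_\ell(\mu))p_{\mu,w}\,dx=O(w^2)$. The second has become
$$\frac{2w^3}\pi\int_0^\infty\frac{y^2-w^2}{(y^2+w^2)^2}\,\big[g_\ell(\mu+y)+g_\ell(\mu-y)-2g_\ell(\mu)\big]\,dy .$$
The fraction in the integrand is bounded in modulus by $y^{-2}$, and the bracket by $C\min\{y^2,1\}$. Moreover $w\le\rho$, $|Z-g(\bar x)|\le C\rho$, and $|g_\ell(\mu+y)-g(\bar x+y\mathbf e_\ell)|\le C\rho$ for all $y$. By dominated convergence this expression, divided by $Z$, equals $-2w^3(h_\ell+o(1))$, uniformly as $\rho\to0$. This proves the first two estimates.

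They imply
$$\dot b_\ell\le-\tfrac58b_\ell+w^{3/2}|\dot\mu|+\tfrac12w^{1/2}|\dot V_\ell|\le-\tfrac58b_\ell+Cw^{1/2}(w^3+b_\ell),$$
and the third estimate follows for small $\rho$. ∎

### 3.3 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* **Part (iii).** Consensus implies $v_\ell\to0$. If $\sigma^2>1$, this contradicts Lemma 3.1 with $\kappa=0$.

**Part (ii), behavior at a consensus point.** Since $m\to\bar x$ and $v\to0$, (2.5) gives $W_2(f_t,\delta_{\bar x})\to0$. Thus (3.5) holds for large $t$, with $\omega(\rho)$ replaced by $o(1)$. Drop $\ell$ and set $z=b/w^3$. Then
$$\dot z\le-\tfrac12z+Cw^{1/2}+Cw\,z(1+z).\tag{3.6}$$

Suppose that $z>1$ for all large $t$. Then (3.5) gives $\dot b\le-b/4$ eventually, so $w^3\le b$ decays exponentially. Since $v\le I\le w^2/Z$, this contradicts Lemma 3.1, which applies with every $\kappa<0$.

Hence $z\le1$ at arbitrarily large times. For large $t$ the right-hand side of (3.6) is negative at $z=1$. So $z\le1$ eventually, and then (3.6) gives $z\to0$. By (3.5),
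$$\frac d{dt}\frac1w=-\frac{\dot V}{2w^3}\longrightarrow h,$$
which proves the stated limit.

For the profile, apply Lemma 3.2 to $\phi((\cdot-\mu)/w)$ with $\phi\in C_c^\infty$. The error is $O(b/w^{5/2})\to0$, so the rescaled law of $\tilde X_t$ tends to $p^{\otimes d}$. The same holds for $X_t$ by (3.3), since $a\le b_\ell=o(w_\ell)$ for every $\ell$.

**Part (ii), traps.** Let all $h_\ell$ be positive, and let $r_0=W_2(f_0,\delta_{\bar x})<\rho$. Set $\mathcal H_\ell=V_\ell+Ab_\ell$, choosing first $A\ge1$ large and then $\rho$ small. As long as $W_2(f_t,\delta_{\bar x})\le\rho$, (3.5) gives
$$\dot{\mathcal H}_\ell\le-\tfrac12h_\ell w_\ell^3-b_\ell .$$
In particular $b_\ell\le\mathcal H_\ell\le\mathcal H_\ell(0)\le Cr_0\le1$ for small $r_0$. Consequently $\dot{\mathcal H}_\ell\le-c\,\mathcal H_\ell^{3/2}$, and
$$\int|\dot\mu_\ell|\,dt\le C\int\mathcal H_\ell\,dt\le C\sqrt{\mathcal H_\ell(0)} .$$
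It follows that $W_2(f_t,\delta_{\bar x})\le C\sqrt{r_0}$. For small $r_0$ this is less than $\rho$, so the estimates hold for all times. Hence $V_\ell\to0$, and $\mu$ converges to a point within $C\sqrt{r_0}$ of $\bar x$.

**Part (i).** We use the process $\tilde X$ with Gaussian $\xi_\ell$. Put $U=\tilde X-\mu$, $V=\sum_\ell V_\ell$ and $b=a+\sum_\ell\mathbb E|U_\ell|^3$, so that $V^{3/2}\le Cb$.

Assume $W_2(f_t,\delta_{\bar x})\le\rho\le1$. From $g(x)\le Z+C(|x-\mu|+\sqrt V)$ and (3.3) we obtain $\sum_\ell I_\ell\le V+Cb$. We also have $I_\ell\le V_\ell/Z\le CV$. By Itô's formula,
$$\frac d{dt}\mathbb E|U_\ell|^3=-3(1-\sigma^2)\,\mathbb E|U_\ell|^3+3\sigma^2\,\mathbb E\big[|U_\ell|\big(2U_\ell(\mu_\ell-m_\ell)+I_\ell\big)\big].$$
Therefore
$$\dot V\le-2(1-\sigma^2)V+Cb,\qquad\dot b\le-cb+CV^{3/2},\qquad|\dot\mu|\le C\sqrt V .$$
For $A$ large and then $\rho$ small, $V+Ab$ decays exponentially from a value at most $Cr_0$. Thus $\int|\dot\mu|\,dt\le C\sqrt{r_0}$, and we conclude as in the previous step. ∎

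*Proof of Corollary 3.1.* At a coordinatewise minimizer the integrand in (2.8) is non-negative, and it is positive for large $y$. This proves the first claim.

For the second, the Hessian bound and the arithmetic–geometric mean inequality give
$$k(y):=\frac{g(\bar x+y\mathbf e_\ell)+g(\bar x-y\mathbf e_\ell)}{g(\bar x)}-2e^{-\alpha Ly^2/2}\ge0 .$$
The condition $\Lambda_\ell g(\bar x)\ge0$ reads
$$\int_0^\infty\frac{k(y)}{y^2}\,dy\le2\int_0^\infty\frac{1-e^{-\alpha Ly^2/2}}{y^2}\,dy=\sqrt{2\pi\alpha L}.$$
Let $\Delta$ be the left-hand side of (3.1). On the interval $[\,|y_\ell|,\,|y_\ell|+(\alpha L)^{-1/2}]$ we have $k\ge e^{\alpha\Delta-1/2}-2$. Hence
$$e^{\alpha\Delta-1/2}-2\le\sqrt{2\pi}\,\big(1+\sqrt{\alpha L}\,|y_\ell|\big)^2,$$
which implies (3.1). In the separable case $y_\ell=x^\star_\ell-\bar x_\ell$ and $\Delta\ge c_0y_\ell^2$, so (3.1) bounds $\sqrt\alpha\,|y_\ell|$ in terms of $c_0$ and $L$. ∎

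## 4 Global convergence analysis

For $\sigma^2>\lambda$ the population cannot collapse. We now show that, if also $\sigma^2<2\lambda$, it cannot remain away from the global minimizer.

**Theorem 4.1.** *Let $\lambda<\sigma^2<2\lambda$. There is a constant $C=C(d,c_0,L,\sigma^2/\lambda)$ with the following property. For every $\alpha>0$ and every non-degenerate product measure $f_0\in\mathcal P_2(\mathbb R^d)$,*
$$\frac1{C\alpha}\le\int|x-x^\star|^2\,df_t(x)\le\frac C\alpha\qquad\text{for all sufficiently large }t .$$

The change of variables $x\mapsto\sqrt\alpha\,x$ replaces $\mathcal E$ by $\alpha\mathcal E(\cdot/\sqrt\alpha)$ and leaves $c_0,L$ unchanged. We therefore take $\alpha=1$. By (2.6) and Young's inequality, there is $C_*=C_*(\sigma)\ge1$ such that
$$\dot M\le(1-\sigma^2/2)\,(C_*J-M).\tag{4.1}$$
We say that the solution is *$R$-bounded* on a time interval if $C_*J\le R^2$ and $M\le R^2$ there.

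As in [11, 6], the proof rests on a lower bound for the mass near $x^\star$. Here the bound must not deteriorate with time, and it must eventually be independent of $f_0$. We show that a solution that has been $R$-bounded for long enough has mass at least $e^{-o(R^2)}$ near $x^\star$. By (2.7) this forces $J=o(R^2)$, so a large radius can always be reduced.

The mass estimate has three steps. First, the population keeps a width of order at least $1/R$. Next, enough individuals get ahead of the moving center $m$, however it moves. Finally, the multiplicative noise amplifies their lead and carries some of them to $x^\star$.

**Remark 4.1.**

- The objective need not be separable. The initial law may be uniform on any box, however small and however far from $x^\star$.
- The upper bound fails for every objective if $\sigma^2<\lambda$, by Theorem 3.1(i). It also fails if $\sigma^2\ge2\lambda$, because then $\dot V_\ell\ge0$ in (2.5).
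- For $d\ge2$ it fails in general at $\sigma^2=\lambda$. Let $\mathcal B$ be the closed unit ball centered at $x^0=(2,\dots,2)$. Take $\mathcal E=|x|^2(1-\varphi)$, with $\varphi$ smooth, supported in $\mathcal B$, and $0\le\varphi\le\varphi(x^0)=1-1/(8d)$. A minimizer $\bar x$ of $\mathcal E$ over $\mathcal B$ has $\mathcal E(\bar x)\le1/2$. Outside $\mathcal B$, we have $\mathcal E\ge1$ on the coordinate lines through $\bar x$. By Corollary 3.1, $\bar x$ is a trap for every $\alpha$.

### 4.1 Estimates of the population width

Since $\sigma^2>1$, we can fix $\delta=\delta(\sigma)\in(0,1/4)$ such that
$$\sigma^2(1-y^2)-2(\sigma^2-1)(1-y)^2\le(1-4\delta)\,\sigma^2\qquad\text{for }0\le y\le1 .\tag{4.2}$$
Set $K=2LR^2/\delta$, with $R$ so large that $K\ge R\ge2$.

In Sections 4.1 and 4.2 we fix one coordinate $\ell$ and **magnify it by the factor $K/R$**. The symbols $X,m,v,\mu,q$ refer to this magnified scalar process, which still solves (2.2). We denote its law by $f^\ell$ and the corresponding marginal of $\eta$ by $\eta^\ell$. While the solution is $R$-bounded,
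$$m^2+v\le K^2,\qquad\mathbb EX^2\le K^2,\qquad\frac{d\eta^\ell}{df^\ell}(y)\ge e^{-\delta\sqrt{q(y)}}\quad\text{if }q(y)\le K^2 .\tag{4.3}$$
Only the last inequality needs a proof. In the original units, the product structure of $f_t$ and Jensen's inequality give
$$\frac{d\eta^\ell}{df^\ell}(y)=\int e^{\mathcal E(x)-\mathcal E(x+(y-x_\ell)\mathbf e_\ell)}\,d\eta(x)\ge\exp\Big(-L\sqrt{J\,q_\ell(y)}-\frac L2\,q_\ell(y)\Big).$$
Here we used $|\nabla\mathcal E(x)|\le L|x|$, the Hessian bound and the Cauchy–Schwarz inequality. If $q_\ell(y)\le R^2$, the right-hand side is at least $\exp(-2LR\sqrt{q_\ell(y)})$. After magnification this is (4.3).

We measure the width by
$$\Psi_t=\min_{c\in\mathbb R}\mathbb E\,\psi(X_t-c),\qquad\psi(y)=\int_0^ys\,(1-|s|)_+^2\,ds .$$
The function $\psi$ is of class $C_b^2$, is non-decreasing in $|y|$, and satisfies
$$\tfrac1{12}\min\{y^2,1\}\le\psi(y)\le\min\big\{\tfrac12y^2,\tfrac14|y|,\tfrac1{12}\big\}.\tag{4.4}$$
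The minimum defining $\Psi_t$ is attained, and it is positive by non-degeneracy. Put $\theta_*=(\delta/64)^2$.

**Lemma 4.1.** *If the solution is $R$-bounded on $[t_0,t]$, then $\Psi_t\ge\min\{\theta_*,\Psi_{t_0}\}$. If it is $R$-bounded on $[t_0,\infty)$, then $\Psi_t\ge\theta_*$ for all large $t$.*

*Proof.* The time derivative of $\mathbb E\psi(X_t-c)$ is bounded uniformly in $c$, so $\Psi$ is Lipschitz. At a point of differentiability, $\dot\Psi$ equals that derivative at a minimizing $c$.

Put $U=X-c$ and $Q=q(c)=(m-c)^2+v$. Minimality gives $\mathbb E\psi'(U)=0$, and therefore
$$\dot\Psi=\mathbb E\Big[-U\psi'(U)+\frac{\sigma^2}2U^2\psi''(U)\Big]-\sigma^2(m-c)\,\mathbb E\big[U\psi''(U)-\psi'(U)\big]+\frac{\sigma^2}2Q\,\mathbb E\psi''(U).$$
All three integrands vanish for $|U|>1$. For $|U|\le1$, the first equals $-U^2/2$ times the left-hand side of (4.2) at $y=|U|$, and the second is at most $2U^2$ in modulus. Moreover $\psi''(U)\ge1-4\min\{|U|,1\}$. With $A=\mathbb E[U^2\mathbf 1_{|U|\le1}]\le12\Psi$, we obtain
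$$\frac2{\sigma^2}\dot\Psi\ge-(1-4\delta)A-4\sqrt Q\,A+\big(1-4\sqrt{12\Psi}\big)Q .$$

We claim that $A\le e^{2\delta}Q$. This is clear if $Q>1$. If $Q\le1$, then $\sqrt{q(y)}\le2$ for $|y-c|\le1$, and (4.3) gives $Q=\int(y-c)^2d\eta^\ell\ge e^{-2\delta}A$.

It follows that $\sqrt Q\,A\le e^\delta\sqrt{12\Psi}\,Q$. Since $(1-4\delta)e^{2\delta}\le1-\delta$, we get
$$\frac2{\sigma^2}\dot\Psi\ge\big(\delta-32\sqrt\Psi\big)Q .$$
Thus $\dot\Psi\ge\delta v/4$ whenever $\Psi\le\theta_*$, which proves the first claim.

For the second, suppose that $\Psi<\theta_*$ on all of $[t_0,\infty)$, so that $\Psi_t\ge\Psi_{t_0}$ there. Since $M\le R^2$, some fixed ball $\mathcal B\subset\mathbb R^d$ carries $f_t$-mass at least $1-\Psi_{t_0}/2$ for all $t\ge t_0$. By (4.4) and $Z\le1$, we have $v_t\ge\frac12\Psi_{t_0}\min_{\mathcal B}g$. Then $\Psi$ grows linearly, a contradiction. Once $\Psi$ reaches $\theta_*$, the first claim applies. ∎

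### 4.2 Mass near the minimizer

Fix a final time $t$, and average the future positions of the center:
$$\bar m_s=\int_s^te^{s-r}m_r\,dr,\qquad\text{so that}\qquad\dot{\bar m}=\bar m-m,\quad\bar m_t=0 .$$
Let $\epsilon,\theta\in(0,1)$ and $T=\epsilon K$.

**Lemma 4.2.** *Suppose that the solution is $R$-bounded and $\Psi\ge\theta$ on $[t-2T,t]$. If $K\ge K_0(\epsilon,\theta,\sigma)$, there is $s\in[t-2T,t-T]$ such that*
$$\mathbb P(X_s\ge\bar m_s+\theta/2)\ge K^{-3}.$$

*Proof.* Put $U=X-\mu$, $D=\mathbb E|U|$ and $\Delta=\bar m-\mu$. By (4.4), $D\ge4\theta$. Since $\mathbb EU_+=D/2$, the Paley–Zygmund inequality gives $\mathbb P(U\ge D/4)\ge\theta^2/K^2$. So we are done if $\Delta_s\le D_s/8$ at some time of the interval $[t-2T,t-T]$.

Suppose instead that $\Delta>D/8$ on this whole interval. Since $\Delta$ is the derivative of $\bar m+\mu$, and $|\bar m|,|\mu|\le K$, integration over the interval gives
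$$\int\Delta\le4K,\qquad\int D\le32K .$$
For $\phi(y)=\sqrt{1+y^2}$, Itô's formula gives $\frac d{ds}\mathbb E\phi(U)\ge-D+\frac12\mathbb E[q(X)\phi''(U)]$. Also $1\le\mathbb E\phi(U)\le1+K$. Hence the continuous function
$$\Phi=\Delta+D+\mathbb E[q(X)\phi''(U)],$$
whose three terms are non-negative, has integral at most $102K$.

Call a time *good* if $\Phi\le A_0:=1020/\epsilon$. Good times fill at least nine tenths of the interval. For $T\ge3$, some unit subinterval $[s',s'+1]$ is therefore at least half good. Let $s$ be its last good time.

We first bound $v$ from below at good times. There $\mathbb P(|U|\le2A_0)\ge1/2$, so
$$\tfrac12\,\big(|m-\mu|-2A_0\big)_+^2\,(1+4A_0^2)^{-3/2}\le A_0 .$$
Thus $Y=X-m$ satisfies $\mathbb E|Y|\le A_1$ for some $A_1=A_1(\epsilon)$. Put $A_2=A_1/\theta$. By (4.4) and Markov's inequality,
$$\theta\le\mathbb E\psi(Y)\le\tfrac12\mathbb E[Y^2\mathbf 1_{|Y|\le A_2}]+\tfrac\theta{12}.$$
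Let $K\ge A_2+1$. If $v\le1$, then (4.3) gives $v\ge\theta':=\theta e^{-\delta(A_2+1)}$. This bound is trivial if $v>1$.

Consequently $S_{s',s}\ge\frac12\theta'\min_{r\in[s',s]}G_{r,s}^2$. This exceeds some $\theta''(\epsilon,\theta,\sigma)>0$ with probability at least $3/4$. The variable $X'=X_s-\zeta_{s',s}$ is a conditional expectation of $X_s$, so $\mathbb E|X'-\mu_s|\le D_s\le A_0$. As $\Delta_s\le A_0$, we have $X'\ge\bar m_s-5A_0$ with probability at least $3/4$. Conditioning on $X_{s'}$ and $B$, we find
$$\mathbb P(X_s\ge\bar m_s+1)\ge\tfrac12\,\mathbb P\big(\sqrt{\theta''}\,\xi\ge5A_0+1\big),\qquad\xi\sim\mathcal N(0,1).$$
The right-hand side is positive and does not depend on $K$. ∎

Let $\mathbb P_{s,x}$ refer to the linear equation (2.2) started from $x$ at time $s$. Fix a smooth $\chi$ with $0\le\chi'\le1$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\kappa=1-\sigma^{-2}>0$.

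**Lemma 4.3.** *Suppose that $m^2+v\le K^2$ on $[s,t]$. The following hold with $C=C(\sigma)$.*

*(a) If $x\ge\bar m_s+2e^{-\kappa(t-s)}$, then $\mathbb P_{s,x}(X_t\ge1)\ge K^{-6}e^{-C(1+t-s)}$.*

*(b) If $|x|\le2K$ and $u=\mathbb E_{s,x}\chi(X_t)$, then $\mathbb P_{s,x}(|X_t|\le1)\ge u^2(1-u)^2K^{-4}e^{-C(1+t-s)}$.*

*Proof.* For $|x|\le2K$, Itô's formula and Grönwall's lemma give
$$\mathbb E_{s,x}X_r^6\le K^6e^{C(1+r-s)},\qquad s\le r\le t .\tag{4.5}$$

(a) The flow (2.3) is increasing, so we may take $x=\bar m_s+2e^{-\kappa(t-s)}$. Then $|x|\le2K$. Put $\Xi=X-\bar m$ and $Y=X-m$. The drift of $\Xi$ is $\Xi-2Y$, and $\sigma^2Y^2-2Y\Xi\ge-\Xi^2/\sigma^2$. Hence
$$\frac d{dr}\mathbb E_{s,x}\Xi_+^3=3\,\mathbb E_{s,x}\big[\Xi_+\big(\Xi^2-2Y\Xi+\sigma^2(Y^2+v)\big)\big]\ge3\kappa\,\mathbb E_{s,x}\Xi_+^3 .$$
Since $\Xi_t=X_t$, we get $\mathbb E_{s,x}(X_t)_+^3\ge8$, and so $\mathbb E_{s,x}[X_t^3\mathbf 1_{X_t\ge1}]\ge7$. The Cauchy–Schwarz inequality and (4.5) give the claim.

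(b) We use the variance identity behind local Poincaré inequalities [1]. Let $\Pi=\mathbb P_{s,x}(|X_t|\le1)$. The process $P_{r,t}\chi(X_r)$ is a martingale, and $(P_{r,t}\chi)'(y)=\mathbb E_{r,y}[G_{r,t}\chi'(X_t)]$ by (2.3). Itô's isometry and Jensen's inequality give
$$\operatorname{Var}_{s,x}\chi(X_t)\le\sigma^2\int_s^t\mathbb E_{s,x}\big[q_r(X_r)\,G_{r,t}^2\,\mathbf 1_{|X_t|\le1}\big]\,dr\le K^2e^{C(1+t-s)}\sqrt\Pi .$$
The last step uses the Cauchy–Schwarz inequality, (2.4) and (4.5). It remains to note that
$$u(1-u)=\operatorname{Var}_{s,x}\chi(X_t)+\mathbb E_{s,x}[\chi(1-\chi)(X_t)]\le\operatorname{Var}_{s,x}\chi(X_t)+\Pi .\qquad∎$$

**Proposition 4.1.** *There are constants $C_1\ge2$ and $C_2$, depending only on $\sigma$, such that*
$$\mathbb P(|X_t|\le1)\ge e^{-C_2T}$$
*in each of the following cases.*

*(a) We have $t\ge C_1T$, the solution is $R$-bounded with $\Psi\ge\theta$ on $[t-C_1T,t]$, and $R$ exceeds a threshold depending only on $\epsilon,\theta,L,\sigma$.*

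*(b) We have $1\le t\le C_1T$, the solution is $R$-bounded on $[0,t]$, and $R$ exceeds a threshold depending on $\epsilon$ and on the solution, but not on $t$.*

*Proof.* (a) For large $K$ we have $2e^{-\kappa T}\le\theta/2$, and fixed powers of $K$ are smaller than $e^T$. Lemma 4.2, Lemma 4.3(a) and the Markov property give $\mathbb P(X_t\ge1)\ge e^{-C_0T}$, with $C_0=C_0(\sigma)$. The hypotheses are invariant under reflection, so also $\mathbb P(X_t\le-1)\ge e^{-C_0T}$.

Put $C_1=C_0+2$ and $s=t-C_1T$. For $|x|\le2K$, (2.3) gives
$$\big|\mathbb E_{s,x}\chi(X_t)-\mathbb E\chi(X_t)\big|\le e^{-C_1T}\,\mathbb E|x-X_s|\le3Ke^{-C_1T}\le\tfrac12e^{-C_0T}.$$
So $u$ and $1-u$ in Lemma 4.3(b) are both at least $\frac12e^{-C_0T}$. Since $\mathbb P(|X_s|\le2K)\ge3/4$, the claim follows.

(b) We work first in the original units. Choose a compact interval $\mathcal I$ of initial mass at least $1/2$, and put $\Sigma=9\delta/(2L\epsilon)$. The variable $S_{0,1}$ is unbounded, because $v>0$ and Wiener measure has full support. For large $R$, the event
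$$\Big\{S_{0,1}\ge\Sigma,\ \ \sup_{x\in\mathcal I}|G_{0,1}x+H_{0,1}|\le R\Big\}$$
therefore has probability at least some $c>0$ independent of $R$. Since $9R^2/\Sigma=T$, we obtain, for $x\in\mathcal I$ and large $R$,
$$\mathbb P_{0,x}(\pm X_1\ge2R)\ge c\,\mathbb P\big(\xi\ge3R/\sqrt\Sigma\big)\ge e^{-T}.$$
After magnification the level $2R$ becomes $2K\ge|\bar m_1|+2$. Lemma 4.3(a) and its reflection give $\mathbb P_{0,x}(\pm X_t\ge1)\ge e^{-CT}$, with $C=C(\sigma)$. We conclude by Lemma 4.3(b) with $s=0$, integrating over $x\in\mathcal I$. ∎

### 4.3 Proof of Theorem 4.1

We return to the original units. Suppose that Proposition 4.1 applies to every coordinate at time $t$. The coordinates are independent and $K/R\ge1$, so $f_t([-1,1]^d)\ge e^{-dC_2T}$. On this cube $\mathcal E\le Ld/2$. By (2.7),
$$c_0J_t\le-\log Z_t\le\frac{Ld}2+\frac{2LdC_2}\delta\,\epsilon R^2 .$$
Fix $\epsilon$ so small that $2LdC_2C_*\epsilon\le c_0\delta/8$. For $R^2\ge4C_*Ld/c_0$ we obtain
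$$C_*J_t\le R^2/4 .\tag{4.6}$$

*The solution is bounded.* In each coordinate, $\Psi_0$ is positive and non-decreasing in the magnification $K/R$. So there is $\theta\in(0,\theta_*]$, depending on $f_0$, with $\Psi_0\ge\theta$ for all coordinates and all admissible $R$. Choose $R$ above all the thresholds for this $\theta$, and so large that $M_0\le R^2$ and $C_*J<R^2$ on $[0,1]$.

Suppose that $C_*J$ reaches $R^2$, and let $t>1$ be the first such time. By (4.1) the solution is $R$-bounded on $[0,t]$. By Lemma 4.1, $\Psi\ge\theta$ there. One of the two cases of Proposition 4.1 applies, and (4.6) is a contradiction. Hence
$$\bar J:=\limsup_{t\to\infty}C_*J_t<\infty,$$
and $\limsup_{t\to\infty}M_t\le\bar J$ by (4.1).

*The bound does not depend on $f_0$.* Let $R_0$ be a radius beyond which $K\ge R\ge2$ and both Proposition 4.1(a) and (4.6) apply with $\theta=\theta_*$. It depends only on $d,c_0,L,\sigma$. Take $R^2=\max\{2\bar J,R_0^2\}$.

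Since $R^2>\bar J$, the solution is $R$-bounded on a half-line. By Lemma 4.1, eventually $\Psi\ge\theta_*$ in every coordinate. Thus (4.6) holds for all large $t$, and $\bar J\le R^2/4$. This excludes $R^2=2\bar J$. Therefore $R=R_0$, and $M_t\le R_0^2$ for all large $t$.

Finally, (4.4) gives
$$\theta_*\le\Psi_t\le\tfrac12\,(2LR_0/\delta)^2\,V_\ell(t)$$
for all large $t$. Since $V_\ell\le M$, this is the lower bound. ∎

## 5 Conclusions

We have determined where the mean-field GA with self-adaptive mutation can stop. Below the critical line $\sigma^2=\lambda$, the objective places no restriction on the consensus point. On that line, the consensus point is governed by the half-Laplacians of the selection weight, and it is nearly optimal along every coordinate line. Above it consensus is impossible, and for $\sigma^2<2\lambda$ the population finds the global minimizer with a final accuracy independent of its starting region.

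Several questions remain open. On the critical line we have not decided whether consensus can occur at points where some $\Lambda_\ell g$ vanishes, nor which initial laws far from a trap reach consensus. Theorem 4.1 assumes independent initial coordinates. We have not estimated its waiting time or optimized its dependence on $d$, and it does not assert convergence to one of the steady states of Proposition 2.2.

Finally, both mechanisms rely on rare individuals far from the mean. The Student profile suggests that a population of $N$ individuals stops seeing the nonlocal term once $Nw_\ell^3$ is of order one. Making this precise would indicate how large a population is needed for the mean-field picture to apply.
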